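# Sharp entropy decay on energy surfaces and cold-start mixing for Stratonovich-perturbed Langevin dynamics with uniformly convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overdamped Langevin dynamics in $\mathbb R^d$, $d\ge2$, perturbed by Stratonovich noise along the fields $J\nabla V$, where $J$ runs through the standard basis of skew-symmetric matrices. Let $V$ be smooth with $\nabla^2V\ge S>0$, and let $s_1$ be the smallest eigenvalue of $S$. We prove that the perturbation satisfies Sobolev and logarithmic Sobolev inequalities on every energy surface, with constant at least $s_1(\operatorname{tr}S-s_1)$. This value is exact for Gaussian targets, in every dimension and at every energy. If the target also has finite Fisher information and the noise exceeds an explicit threshold, we deduce that the sampler has relaxation time $O(d/\inf\Delta V)$. Mixing from an initial $\chi^2$ divergence of size $e^{O(d)}$ costs only a further factor $O(\log d)$. We also treat nonconvex potentials obtained by shearing one coordinate, with bounds independent of the shear. All results are in continuous time.

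## 1. Introduction

Many computations in statistical physics and Bayesian inference reduce to estimating averages $\pi(\phi)=\int\phi\,d\pi$, where $\pi(dx)\propto e^{-V(x)}dx$ is a probability measure on $\mathbb R^d$ and $d$ is large. The usual tool is the overdamped Langevin dynamics
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\tag{1}$$
with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. Its spectral gap $\lambda$ is the rate of convergence in the norm $\|\cdot\|_\pi$ of $L^2(\pi)$. It also bounds the asymptotic variance $\sigma^2_\phi$ of time averages by $2\operatorname{Var}_\pi(\phi)/\lambda$. For convex $V$, the Bakry–Émery theorem [2] bounds $\lambda$ below by the smallest Hessian eigenvalue, and one soft direction can make (1) slow.

A classical remedy is to add a drift $g=J\nabla V$ with $J$ skew-symmetric. For $V=\frac12x\cdot Sx$, the best choice of $J$ gives the asymptotic rate $\operatorname{tr}S/d$ [9, 12]. Abdulle, Pavliotis and Vilmart [1] proposed using $g$ as the coefficient of a Stratonovich noise instead. They showed that this preserves reversibility and cannot worsen the gap or the asymptotic variance. Louis, Pavliotis and Vilmart [13] recently quantified the gain for Gaussian targets, with $J$ built from the eigenvectors of $S$. In both works, the evidence for a substantial gain on non-Gaussian targets is numerical.

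In this paper we prove quantitative bounds for non-Gaussian targets. We use a multidimensional noise, a possibility mentioned in [1], with matrices that do not depend on the target. For $d\ge2$ and $\delta>0$, consider
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\delta}\sum_{i<j}g_{ij}(X_t)\circ dB^{ij}_t+\sqrt2\,dW_t,\qquad g_{ij}=\partial_iV\,e_j-\partial_jV\,e_i,\tag{2}$$
where all Brownian motions are independent. For $d=2$ this is the dynamics simulated in [1]. The generator is $\mathcal L+\delta\mathcal K$, where $\mathcal K=\sum_{i<j}\mathcal A_{ij}^2$ and $\mathcal A_{ij}=g_{ij}\cdot\nabla$. The Dirichlet form is
$$\mathcal E_\delta(\phi)=\int\big(|\nabla\phi|^2+\delta\,\Gamma(\phi)\big)d\pi,\qquad \Gamma(\phi)=\sum_{i<j}(\mathcal A_{ij}\phi)^2=|\nabla V|^2|\nabla\phi|^2-(\nabla V\cdot\nabla\phi)^2.$$

Our main assumption is
$$V\in C^\infty(\mathbb R^d),\qquad \nabla^2V\ge S,\tag{3}$$
where $S$ is a constant symmetric matrix with eigenvalues $0<s_1\le\dots\le s_d$. Put $m=\frac1d\inf\Delta V$, and let $\Lambda$ be the largest number such that
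$$(\Delta V)I-\nabla^2V\ge\Lambda S^{-1}\quad\text{on }\mathbb R^d.\tag{4}$$
The map $H\mapsto(\operatorname{tr}H)I-H$ preserves order, and $s_i(\operatorname{tr}S-s_i)$ is smallest at $i=1$. Hence
$$\Lambda\ge s_1(\operatorname{tr}S-s_1),\qquad m\ge\operatorname{tr}S/d,\tag{5}$$
with equalities when $V=\frac12x\cdot Sx$.

The fields $g_{ij}$ preserve both $V$ and volume. For $E>\min V$, the operator $\mathcal K$ therefore acts on the energy surface $\Sigma_E=\{V=E\}$. There it is elliptic, and it is symmetric for the microcanonical probability measure
$$\mu_E=\frac1{Z_E}\,\frac{d\sigma}{|\nabla V|},$$
where $\sigma$ is surface measure. We write $\|\cdot\|_q$ for the norm of $L^q(\mu_E)$, and $\operatorname{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. Our first result is a microcanonical counterpart of the Bakry–Émery theorem.

**Theorem 1.1 (Sharp inequalities on every energy surface).** *Assume (3). Let $E>\min V$, and let $2<q<\infty$ satisfy $(d-2)q\le2(d-1)$. Every smooth $\phi$ on $\Sigma_E$ satisfies*
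$$\|\phi\|_q^2-\|\phi\|_2^2\le\frac{q-2}{\Lambda}\,\mu_E(\Gamma(\phi)),\tag{6}$$
$$\operatorname{Ent}_{\mu_E}(\phi^2)\le\frac2\Lambda\,\mu_E(\Gamma(\phi)),\qquad\operatorname{Var}_{\mu_E}(\phi)\le\frac1\Lambda\,\mu_E(\Gamma(\phi)).\tag{7}$$
*The diffusion generated by $\mathcal K$, started at any point of $\Sigma_E$, has a density $p_t$ with respect to $\mu_E$ such that*
$$\operatorname{Ent}_{\mu_E}(p_t)\le4d\,e^{-2\Lambda t}\qquad\text{for }t\ge1/\Lambda.\tag{8}$$

For $V=\frac12x\cdot Sx$, the constants in (6) and (7) are optimal for every $S$ and $E$; see Section 3.

*Remark 1.* No upper bound on the derivatives of $V$ is required. The usual curvature criterion does not apply, because for $d\ge3$ the Bakry–Émery tensor of $\mathcal K$ involves third derivatives of $V$. On round spheres, (6) and (7) are classical [3, 15]. The Poincaré inequality with $(d-1)s_1^2$ in place of $\Lambda$ follows from Colesanti's inequality [5]. Uniform logarithmic Sobolev inequalities are known for product measures under a linear conservation law [14]. For the nonlinear constraint of fixed energy, Olla and Sasada [17] proved a spectral gap for nearly harmonic chains. Their noise is nearest-neighbour, a case we do not treat.

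We next turn to the sampler (2), whose spectral gap we denote by $\lambda_\delta$.

**Theorem 1.2 (Accelerated convergence from a cold start).** *Assume (3) and $\int|\nabla V|^2d\pi<\infty$, and set*
$$\rho=\min\{s_1+\delta\Lambda,\ m/4\}.$$
*Then $\lambda_\delta\ge\rho/2$, and hence $\sigma_\phi^2\le4\operatorname{Var}_\pi(\phi)/\rho$. Moreover, let $f_t$ be the density of $X_t$ with respect to $\pi$, with $f_0\in L^2(\pi)$. For $0<\varepsilon<1$,*
$$\|f_t-1\|_\pi^2\le\varepsilon\qquad\text{whenever}\qquad t\ge\frac{705}{\rho}\Big(\log\frac d\varepsilon+\frac1d\log\|f_0\|_\pi^2\Big).\tag{9}$$

Once $\delta\ge m/(4\Lambda)$, the rate is thus governed by the mean of the Hessian eigenvalues. Only $\Delta V$ enters $m$, so the stiff directions may change from point to point.

*Remark 2.* Suppose also that $\nabla^2V\le\kappa s_1I$. Start from the Gaussian centred at the minimizer of $V$, with covariance $I/(\kappa s_1)$. Then $f_0\le\kappa^{d/2}$, and for $\delta\ge m/(4\Lambda)$ the time in (9) is $O(m^{-1}\log(\kappa d/\varepsilon))$. The gap estimate alone would give $O(m^{-1}(d\log\kappa+\log(1/\varepsilon)))$. This improvement cannot come from a logarithmic Sobolev inequality for (2): Section 3 shows that, for Gaussian targets, the perturbation leaves that constant unchanged.

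The test case in [1] is a warped Gaussian, which is not log-concave. It is covered by our last result. Write $x=(x',x_d)$.

**Theorem 1.3 (Warped targets).** *Let $V(x)=V_0(x',x_d+h(x'))$, where $V_0$ and $h$ are smooth and $\nabla^2V_0\ge\operatorname{diag}(a,\dots,a,s)$ with $a,s>0$. Then the conclusions of Theorem 1.1 hold with $\Lambda=as$. If $\int|\nabla V|^2d\pi<\infty$, the conclusions of Theorem 1.2 hold with*
$$\rho=\min\{\delta as,\ s/(4d)\}.$$
*Neither constant depends on $h$.*

*Remark 3.* The diffusion matrix of (2) is $(1+\delta|\nabla V|^2)I-\delta\nabla V\nabla V^T$, which is large when $\delta$ is large. We make no claim about the cost of discretizing (2).

## 2. Proof of the main results

We obtain Theorem 1.1 from a trace inequality for the weight $1/|\nabla V|$, followed by harmonic extension. On a ball, the trace inequality is due to Escobar [6] and Beckner [3]. For surface measure on a uniformly convex boundary, Xia and Xiong [19] proved its linearized form, and Guo, Hang and Wang [8] proved it for $d\le8$ and restricted exponents. Theorem 1.2 then follows by applying Theorem 1.1 to the system coupled to a finite heat bath.

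For $q>2$, a finite measure $\omega$ of mass $|\omega|$, and a function $u>0$, put
$$D_\omega(u)=|\omega|^{1-2/q}\Big(\int u^qd\omega\Big)^{2/q}-\int u^2d\omega=\inf_{r>0}\int\Big[\big(1-\tfrac2q\big)r^2+\tfrac2q\,r^{2-q}u^q-u^2\Big]d\omega.$$
The last integrand is nonnegative by Young's inequality. Thus $D_\omega(u)$ is nondecreasing in $\omega$, and it is homogeneous of degree one in $\omega$.

We start with a two-point inequality, analogous to the one in [11] for exponents below 2.

**Lemma 2.1.** *Let $n>0$ and $q=2+2/n$. Let $w>0$ be continuous on $[a,b]$, with $w^{1/(n+1)}$ concave. Let $\omega$ have atoms of mass $2w(a)/(b-a)$ at $a$ and $2w(b)/(b-a)$ at $b$. Then every positive $u\in C^1[a,b]$ satisfies*
$$D_\omega(u)\le(q-2)\int_a^bu'^2\,w.$$

*Proof.* By scaling, take $[a,b]=[0,1]$. By concavity it suffices to treat $w=\ell^{n+1}$ with $\ell$ affine. Homogeneity, symmetry and continuity allow us to assume
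$$\ell(0)=e^{-\theta},\quad\ell(1)=e^\theta,\quad u(0)=e^{n(\theta-\tau)/2},\quad u(1)=e^{-n(\theta-\tau)/2},$$
with $\theta>0$ and $\tau\in\mathbb R$. Write $c(\tau)=\cosh((n+1)\tau)$. Then
$$D_\omega(u)=4\Big[c(\theta)^{\frac1{n+1}}c(\tau)^{\frac n{n+1}}-\cosh(\theta+n\tau)\Big].$$
Since $\int_0^1w^{-1}=\sinh(n\theta)/(n\sinh\theta)$, the Cauchy–Schwarz inequality gives
$$(q-2)\int_0^1u'^2w\ge\frac{4\sinh\theta}{\sinh(n\theta)}\big[\cosh(n(\theta-\tau))-1\big].$$
By the addition formulas, it remains to prove
$$c(\theta)^{\frac1{n+1}}c(\tau)^{\frac n{n+1}}\le\frac{\sinh((n+1)\theta)\cosh(n\tau)-\sinh\theta}{\sinh(n\theta)}.\tag{10}$$

Both sides are even in $\tau$, so we regard them as functions of $z=\cosh(n\tau)$, $\tau\ge0$. The right side is affine. The left side has derivative $c(\theta)^{1/(n+1)}\zeta(\tau)$, where
$$\zeta(\tau)=\frac{\sinh((n+1)\tau)}{c(\tau)^{1/(n+1)}\sinh(n\tau)}.$$
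The two sides have the same value and the same derivative at $\tau=\theta$. Furthermore,
$$(\log\zeta)'(\tau)=\frac1{\sinh((n+1)\tau)}\Big(\frac1{c(\tau)}-\frac{n\sinh\tau}{\sinh(n\tau)}\Big)\le0,$$
because $\sinh(n\tau)\le n\tau\cosh(n\tau)\le n\,c(\tau)\sinh\tau$. The left side of (10) is therefore concave in $z$, and it lies below its tangent. $\square$

We use the following Euclidean case of the localization theorem [10, Theorem 1.2]. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $f$ be integrable with $\int_\Omega f=0$. Then Lebesgue measure on $\Omega$ is a mixture of measures $\eta_I$, almost all of which have two properties:

- $\int f\,d\eta_I=0$;
- $\eta_I$ is either supported at a point, or has a smooth positive density $w$ on an open segment, with $w^{1/(d-1)}$ concave.

**Lemma 2.2.** *Under the assumptions of Theorem 1.1, let $\Omega=\{V<E\}$. Every $u\in C^1(\overline\Omega)$ satisfies*
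$$Z_E\big(\|u\|_q^2-\|u\|_2^2\big)\le(q-2)\int_\Omega\nabla u\cdot S^{-1}\nabla u\,dx.$$

*Proof.* For small $\epsilon\in(0,1)$, let $A=\{E-\epsilon<V<E\}$ and $\omega^\epsilon=\epsilon^{-1}\mathbf 1_A\,dx$. By the coarea formula, $\omega^\epsilon\to Z_E\mu_E$ weakly as $\epsilon\to0$. The substitution $x\mapsto S^{1/2}x$ thus multiplies both sides by the same Jacobian, and we may assume $S=I$. Replacing $u$ by $\sqrt{u^2+\gamma}$ and letting $\gamma\downarrow0$, we may also assume $u>0$.

Let $c$ be the mean of $u^q$ over $A$. Apply localization to $f=(u^q-c)\mathbf 1_A$, and put $\omega_I=\epsilon^{-1}\mathbf 1_A\,\eta_I$. Then $D_{\omega_I}(u)=c^{2/q}|\omega_I|-\int u^2d\omega_I$. Hence $D_{\omega^\epsilon}(u)$ is the integral of $D_{\omega_I}(u)$ over $I$. We claim that
$$D_{\omega_I}(u)\le(1+2\sqrt\epsilon)^{d-1}(q-2)\int|\nabla u|^2d\eta_I+C_u\,\epsilon^{1/4}|\omega_I|,\tag{11}$$
where $C_u$ depends only on $u$. Integrating (11) over $I$ and letting $\epsilon\to0$ proves the lemma.

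Moving each point of a measure $\omega$ by at most $r$ changes $D_\omega(u)$ by at most $4\|u\|_\infty\|\nabla u\|_\infty\,r|\omega|$. Also, $D_\omega(u)=0$ for a point mass. So (11) holds when the support of $\omega_I$ has diameter at most $7\epsilon^{1/4}$.

Suppose the diameter is larger. Let $v$ be the restriction of $V$ to the line carrying $\eta_I$, parametrized by arclength, so that $v''\ge1$. This line meets $A$ in at most two intervals, each of length at most $\sqrt{8\epsilon}$. The segment must therefore meet two of them. They are separated by an interval $[a,b]$ with
$$v(a)=v(b)=E-\epsilon,\qquad L:=b-a\ge\epsilon^{1/4}.$$

From $v''\ge1$ we get $|v'|\ge L/2$ outside $[a,b]$. Each of the two intervals thus has length at most $2\epsilon/L$. On the one adjacent to $b$, concavity and positivity of $w^{1/(d-1)}$ give
$$w\le w(b)(1+2\epsilon/L^2)^{d-1}\le w(b)(1+2\sqrt\epsilon)^{d-1}.$$
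Its $\omega_I$-mass is therefore at most $(1+2\sqrt\epsilon)^{d-1}\,2w(b)/L$, and the same argument applies at $a$.

Move these two masses to $a$ and $b$. The restriction on $q$ says that $n=2/(q-2)$ satisfies $n+1\ge d-1$, so $w^{1/(n+1)}$ is concave. Monotonicity of $D_\omega$ and Lemma 2.1 now give (11). $\square$

*Proof of Theorem 1.1.* Let $u\in C^\infty(\overline\Omega)$ be the harmonic extension of $\phi$, and set
$$\Psi=|\nabla u|^2\nabla V-(\nabla V\cdot\nabla u)\nabla u+(E-V)\nabla^2u\,\nabla u.$$
Since $\Delta u=0$, and the terms in $\nabla^2u(\nabla V,\nabla u)$ cancel,
$$\operatorname{div}\Psi=\nabla u\cdot\big((\Delta V)I-\nabla^2V\big)\nabla u+(E-V)|\nabla^2u|^2.$$
This is the weighted Reilly identity of [18], which we use as in [19]. On $\Sigma_E$, the outward normal component of $\Psi$ is $\Gamma(\phi)/|\nabla V|$. The divergence theorem and (4) give
$$Z_E\,\mu_E(\Gamma(\phi))\ge\Lambda\int_\Omega\nabla u\cdot S^{-1}\nabla u\,dx.$$
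Together with Lemma 2.2, this proves (6). Dividing by $q-2$ and letting $q\downarrow2$ gives the entropy inequality in (7). Linearizing around a constant gives the variance inequality.

For $t>0$ the density $p_t$ is smooth and positive, since $\mathcal K$ is elliptic on the compact connected manifold $\Sigma_E$. The function $H(t)=\operatorname{Ent}_{\mu_E}(p_t)$ satisfies $H'=-4\mu_E(\Gamma(\sqrt{p_t}))$. For $q=2d/(d-1)$, Jensen's inequality gives $H\le d\log\|\sqrt{p_t}\|_q^2$. By (6),
$$H'\le-2(d-1)\Lambda(e^{H/d}-1)\le-d\Lambda(e^{H/d}-1).$$
Thus $y=1-e^{-H/d}\le1$ satisfies $y'\le-\Lambda y$, and so $H(1/\Lambda)\le-d\log(1-e^{-1})\le d/2$. From that time on we use $H'\le-2\Lambda H$, which follows from (7). This proves (8). $\square$

The next lemma transfers these estimates to $\pi$. Its proof conditions on an auxiliary energy, in the spirit of two-scale arguments [14] and slice sampling [16].

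**Lemma 2.3.** *Assume (3), and define $\rho$ as in Theorem 1.2. Every $\phi\in C_c^\infty(\mathbb R^d)$ with $\|\phi\|_\pi=1$ satisfies*
$$\operatorname{Var}_\pi(\phi)\le\frac2\rho\,\mathcal E_\delta(\phi),\tag{12}$$
$$\int\phi^2\min\{\log_+\phi^2,\,d\}\,d\pi\le\frac{100}\rho\,\mathcal E_\delta(\phi)+150.\tag{13}$$

*Proof. Step 1: the heat bath.* Normalize $\min V=0$. Set $k=d+1$, $N=2k+2\le4d$ and $b=1/(\delta N)$. On $\mathbb R^d\times\mathbb R^N$ consider
$$\widetilde V(x,y)=V(x)+\tfrac b2|y|^2,\qquad\widetilde S=S\oplus bI.$$
The matrix $(\Delta\widetilde V)I-\nabla^2\widetilde V$ is block diagonal. Its first block is at least $(\Lambda+s_1/\delta)S^{-1}$. Its second block is at least $dm\,I\ge\frac m{4\delta}b^{-1}I$. Hence the constant in (4) for $\widetilde V$ is at least $\rho/\delta$.

Let $(X,Y)$ have density proportional to $e^{-\widetilde V}$. Then $X\sim\pi$, and $G=b|Y|^2/2$ is independent of $X$, with density $r^ke^{-r}/k!$ on $(0,\infty)$. For a function of $x$ alone,
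$$\widetilde\Gamma(\phi)=\Gamma(\phi)+b^2|y|^2|\nabla\phi|^2,\qquad\text{so}\qquad\mathbb E\,\widetilde\Gamma(\phi)=\mathcal E_\delta(\phi)/\delta.$$
Given the total energy $U=V(X)+G$, the law of $(X,Y)$ is microcanonical. Applying (7) to $\widetilde V$ and averaging over $U$ gives
$$\mathbb E\operatorname{Var}(\phi\mid U)\le\frac1\rho\mathcal E_\delta(\phi),\qquad\mathcal H:=\mathbb E\operatorname{Ent}(\phi^2\mid U)\le\frac2\rho\mathcal E_\delta(\phi).\tag{14}$$

*Step 2: the law of the total energy.* For integers $j\ge0$ and $E>0$, put
$$z_j(E)=\frac1{j!}\int_{\{V<E\}}(E-V)^j\,dx.$$
Then $z_j'=z_{j-1}$ for $j\ge1$. Moreover, $z_j(E)$ is the volume of $\{(x,r)\in\mathbb R^d\times\mathbb R_+^j:V(x)+\sum_ir_i<E\}$. By the Brunn–Minkowski inequality, $z_j^{1/(d+j)}$ is concave. With $M=d+k\le2k$ and $\beta=z_{k-1}/z_k$, it follows that
$$z_{j-2}z_j\le z_{j-1}^2\quad(j\ge2),\qquad\beta'\le-\beta^2/M.\tag{15}$$

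The density of $U$ is $\nu(E)\propto e^{-E}z_k(E)$, and $(\log\nu)'=\beta-1$. Given $U=E$, the density of $X$ is proportional to $(E-V)_+^k$. For integers $p\ge-k$ we therefore have
$$\mathbb E[G^p\mid U]=\frac{(k+p)!\,z_{k+p}}{k!\,z_k}\le\frac{(k+p)!}{k!}\,\beta^{-p},\tag{16}$$
where the inequality uses the log-concavity of the sequence $(z_j)$.

*Step 3: proof of (12).* Let $\psi(E)=\mathbb E[\phi\mid U=E]$. Differentiation gives $\psi'=\operatorname{Cov}(\phi,k/G\mid U)$. By the equality in (16), and then by (15),
$$\operatorname{Var}(k/G\mid U)=\frac{k\beta'+\beta^2}{k-1}\le\frac{M-k}{k-1}(-\beta')=-\beta'.$$
Since $(-\log\nu)''=-\beta'>0$, the Brascamp–Lieb inequality [4] and Cauchy–Schwarz yield
$$\operatorname{Var}_\nu(\psi)\le\int\frac{\psi'^2}{-\beta'}\,d\nu\le\mathbb E\operatorname{Var}(\phi\mid U).$$
The law of total variance and (14) prove (12).

*Step 4: a pointwise bound.* Let $Q$ be the law of $(X,Y)$ reweighted by $\phi^2(X)$, and put $F(E)=\mathbb E[\phi^2\mid U=E]$. Under $Q$, the variable $G$ keeps its law and remains independent of $X$. The density $F\nu$ of $U$ under $Q$ is therefore at most $k^ke^{-k}/k!\le1/(2\sqrt k)$.

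Let $E_*$ be the mode of $\nu$, so that $\beta(E_*)=1$. Concavity of $z_k^{1/M}$ gives $z_k(E_*+r)\le z_k(E_*)(1+r/M)_+^M$. Consequently
$$1\le\nu(E_*)\int_{-M}^\infty e^{-r}(1+r/M)^Mdr=\nu(E_*)\frac{e^MM!}{M^M}\le e\sqrt M\,\nu(E_*).$$
Thus $F\le e\,\nu(E_*)/\nu$. By (15), $(1/\beta)'\ge1/M$, so $|E-E_*|\le M|1/\beta(E)-1|$. Using the concavity of $\log\nu$, we obtain
$$\log F\le1+(1-\beta)(E-E_*)\le1+M(1-\beta)^2/\beta.$$

Define $\xi(r)=k\min\{(\log r)^2,1\}$, $R=\beta(U)G/k$ and $R_0=G/k$. When $|\log\beta|\le1$ we have $(1-\beta)^2/\beta\le\frac32(\log\beta)^2$, and otherwise $\xi(\beta)=k>d$. Since $\beta=R/R_0$, in both cases
$$\min\{\log_+F,d\}\le1+3\xi(\beta)\le1+6\xi(R)+6\xi(R_0).\tag{17}$$

*Step 5: proof of (13).* For integers $|p|\le k/2$, (16) gives
$$\mathbb E[R^p\mid U]\le\mathbb E R_0^p=\frac{(k+p)!}{k!\,k^p}\le e^{p^2/k}.$$
For $0\le r\le1$, apply Markov's inequality with $p=\pm\lfloor kr/2\rfloor$. As $k\ge3$,
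$$\mathbb P(|\log R|\ge r\mid U)\le2e^{1/k}e^{-kr^2/4}\le3e^{-kr^2/4}.$$
Integrating this tail gives $\mathbb E[e^{\xi(R)/8}\mid U]\le4$, and in the same way $\mathbb Ee^{\xi(R_0)/8}\le4$.

We now use the entropy inequality $\mu(fg)\le\operatorname{Ent}_\mu(f)+\mu(f)\log\mu(e^g)$, conditionally on $U$, for $R$. For $R_0$ we use Jensen's inequality. This gives
$$\mathbb E_Q\,\xi(R)\le8\mathcal H+12,\qquad\mathbb E_Q\,\xi(R_0)=\mathbb E\,\xi(R_0)\le12.$$
Also $\mathcal H=\mathbb E_Q\log(\phi^2/F)$ and $r\log r\ge-1$, so $\mathbb E_Q\log_+(\phi^2/F)\le\mathcal H+1$. Combining these bounds with (17),
$$\mathbb E_Q\min\{\log_+\phi^2,d\}\le\mathbb E_Q\log_+(\phi^2/F)+\mathbb E_Q\min\{\log_+F,d\}\le49\mathcal H+146.$$
Now (13) follows from (14). $\square$

*Proof of Theorem 1.2.* The diffusion (2) corresponds to the closure of $\mathcal E_\delta$ on $C_c^\infty$. Since $\nabla V\in L^2(\pi)$, dilations of a fixed cutoff tend to $1$ with energy tending to zero. Hence the process does not explode and $\pi$ is invariant. By density and Fatou's lemma, (12) and (13) extend to the form domain. In particular $\lambda_\delta\ge\rho/2$.

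We finish with a Nash-type argument, as in the spectral profile method [7]. Put $v(t)=\|f_t\|_\pi^2$ and $\phi=f_t/\sqrt v$, so that $(\log v)'=-2\mathcal E_\delta(\phi)$ for $t>0$. Since $\pi(\phi)=v^{-1/2}$, the set $\{\phi\le\sqrt v/2\}$ carries at most half of $\int\phi^2d\pi$. So (13) implies
$$\tfrac12\min\{\log v,d\}-1\le\frac{100}\rho\mathcal E_\delta(\phi)+150.$$
While $\log v\ge1$, we have $\operatorname{Var}_\pi(\phi)=1-1/v\ge\frac12$, and (12) gives $\mathcal E_\delta(\phi)\ge\rho/4$. Absorbing the additive constants,
$$(\log v)'\le-\frac\rho{704}\min\{\log v,d\}.$$
Thus $\log v\le1$ by time $704\rho^{-1}(d^{-1}\log v(0)+\log d)$. After a further time $r$, the spectral gap gives $\|f_t-1\|_\pi^2\le2e^{-\rho r}$. Taking $r=\rho^{-1}\log(d/\varepsilon)$ proves (9). $\square$

*Proof of Theorem 1.3.* For $\epsilon>0$ with $\epsilon^2a\le s$, the potential $V_\epsilon(z)=V_0(\epsilon z',z_d)$ satisfies (3) with $S=\operatorname{diag}(\epsilon^2a,\dots,\epsilon^2a,s)$. By (5), its constants satisfy $\Lambda\ge\epsilon^2as$ and $m\ge s/d$.

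Apply Theorem 1.1 to $V_\epsilon$, and apply Lemma 2.3 with noise strength $\delta/\epsilon^2$. Return to the variable $y=(\epsilon z',z_d)$, and let $\mathcal A^0_{ij}$ be the operators associated with $V_0$. Then
$$|\nabla_z\phi|^2=(\partial_{y_d}\phi)^2+\epsilon^2|\nabla_{y'}\phi|^2,\qquad\epsilon^{-2}\Gamma_{V_\epsilon}(\phi)=\sum_{i<d}(\mathcal A^0_{id}\phi)^2+\epsilon^2\sum_{i<j<d}(\mathcal A^0_{ij}\phi)^2.$$
In this variable the probability measures do not depend on $\epsilon$. Let $\epsilon\to0$. We obtain (6), (7), (12) and (13) for $V_0$, with the constants of Theorem 1.3, and with $|\nabla\phi|^2$ and $\Gamma(\phi)$ replaced by $(\partial_{y_d}\phi)^2$ and $\sum_{i<d}(\mathcal A^0_{id}\phi)^2$.

Now substitute $y=(x',x_d+h(x'))$. This map preserves volume, so it carries the Gibbs and microcanonical measures of $V$ to those of $V_0$. We have $\partial_{x_d}=\partial_{y_d}$ and $\partial_{x_i}=\partial_{y_i}+\partial_ih\,\partial_{y_d}$ for $i<d$. The terms containing $h$ cancel in $\mathcal A_{id}$, which leaves $\mathcal A_{id}=\mathcal A_{id}^0$.

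The remaining terms of $|\nabla_x\phi|^2$ and $\Gamma(\phi)$ are nonnegative. Hence (6), (7), (12) and (13) hold for $V$. The deductions of (8) and Theorem 1.2 from these inequalities did not use convexity, and they apply unchanged. $\square$

## 3. Examples

In this section we check the sharpness of the bounds on Gaussian targets, and then return to the test case of [1].

Let $V=\frac12x\cdot Sx$. Since $\Gamma$ is invariant under orthogonal changes of coordinates, we may take $S=\operatorname{diag}(s_1,\dots,s_d)$. Then $\mathcal A_{1j}x_1=-s_jx_j$ and $\mathcal A_{1j}x_j=s_1x_1$, so
$$\mathcal Kx_1=-s_1(\operatorname{tr}S-s_1)\,x_1=-\Lambda x_1.$$
Taking $\phi=1+\epsilon x_1$ with $\epsilon\to0$ shows that (6) and (7) are optimal on every $\Sigma_E$. Testing $\mathcal E_\delta$ on $x_1$ and on $V$ gives
$$\lambda_\delta\le\min\{s_1+\delta\Lambda,\ 2m\}\le8\rho.$$
For Gaussian targets, Theorem 1.2 therefore determines the gap within a factor $16$, for all $d$, $S$ and $\delta$.

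The term $\log(d/\varepsilon)$ in (9) is also needed. Take $S=mI$ and $X_0\sim\mathcal N(0,I/(2m))$. The operator $\mathcal K$ vanishes on radial functions, so the law of $X_t$ is the same as under (1), and
$$\|f_t-1\|_\pi^2=\big(1-\tfrac14e^{-4mt}\big)^{-d/2}-1\ge\tfrac d8\,e^{-4mt}.$$

Next we show that the truncation in (13) cannot be dropped. For general $S$, take $\phi_r(x)=e^{V(x)/2}\psi(x/r)$ with $\psi\in C_c^\infty$ and $\int\psi^2dx=1$. Since $\mathcal A_{ij}V=0$, we have $\Gamma(\phi_r)=e^V\,\Gamma(\psi)(x/r)$. As $r\to\infty$,
$$\frac{\mathcal E_\delta(\phi_r)}{\|\phi_r\|_\pi^2}=\frac{r^2}4\int|Sx|^2\psi^2dx+O(1),\qquad\frac{\operatorname{Ent}_\pi(\phi_r^2)}{\|\phi_r\|_\pi^2}=\frac{r^2}2\int x\cdot Sx\,\psi^2dx+O(\log r).$$
If $\psi$ is supported near $e_1$, the ratio $2\mathcal E_\delta(\phi_r)/\operatorname{Ent}_\pi(\phi_r^2)$ comes arbitrarily close to $s_1$. With the Bakry–Émery lower bound, this shows that the logarithmic Sobolev constant of (2) equals $s_1$ for every $\delta$, however large the spectral gap becomes.

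Finally, consider the warped Gaussian of [1],
$$V(x)=\frac{x_1^2}{100}+(x_2+bx_1^2-100b)^2.$$
Testing on $x_1$ and $x_2$ shows that the gap of (1) is at most $\min\{1/50,\ (1/2+5000b^2)^{-1}\}$, which tends to zero as the warping grows. Theorem 1.3 applies with $d=2$, $a=1/50$ and $s=2$, and gives
$$\lambda_\delta\ge\min\{\delta/50,\ 1/8\}\qquad\text{for every }b\in\mathbb R.$$
For $\delta\ge25/4$, the perturbed dynamics thus has relaxation time at most $8$, whatever the warping. This proves an acceleration of the kind observed numerically in [1].
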